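# RANDOM BINARY SEARCH ON TREES: THE SAMPLING DISTRIBUTION AND ITS COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random binary search cuts its domain at a random point and keeps the downhill part. On an interval, the distribution of its output is given by product formulas of Zemel and Kerov. We determine this distribution on every finite tree network, allowing weighted vertices and independent random errors in the answers. Each branch acts on the rest of the tree like one downhill edge of random length, whose law obeys a simple recursion. For correct answers and a function strictly monotone on each of $n$ edges, we compute the probabilities of all local minima to relative error $\varepsilon$ in $O(n\log^5(\Lambda/\varepsilon))$ operations. Here $\Lambda$ is the total length and weight divided by the smallest edge length or positive weight. The exact probabilities can have exponentially many digits, and even on an interval they cannot be computed exactly in a linear number of arithmetic operations.

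## 1. Introduction

A search method designed for unimodal functions becomes a tool for global optimization when it is randomized and run repeatedly. Each run draws one of the local optima, and the value of the method depends on the probabilities with which they are drawn. This sampling distribution is rarely known. A notable exception is random binary search on an interval. Zemel [13] proved that the probability of a local minimum is the product of a left and a right factor, and evaluated the factors. Kerov [7] studied the same process as a continuous form of the hook walk of Greene, Nijenhuis and Wilf [3]. His formula also covers random answers and is the most general result we know of. Romik [11] obtained explicit densities in that setting. Other splitting rules on an interval are treated in [2, 6].

In this note we remove the restriction to an interval. Binary search makes sense on any tree network, where a query at a point selects one of the branches there [10]. Random queries on trees have been analyzed for a single target, the object being the number of steps [1, 5, 9]. We borrow from Janson [5] the description of such processes by records. With several local minima the product formula breaks down, because subtrees that hang from a common path are not searched independently.

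Our main result, Theorem 3, says what takes its place. A branch can be summarized by one nonnegative random variable, and these variables determine the sampling distribution. The theorem holds for all finite trees, vertex weights and independent random answers. It contains the formulas of Zemel and Kerov. For correct answers and a function strictly monotone on each edge, it also gives a deterministic algorithm for the whole distribution, with a guaranteed relative error and nearly linear running time. This is possible although the exact answer may be exponentially long. To our knowledge these results are new for trees that are not paths.

Two statements in the discussion paper [13] need correction. Its formula (12), on which its linear time algorithm rests, does not agree with its Theorem 3(i), and we show that no exact linear time algorithm exists. Its Theorem 3(ii) is replaced by our Theorem 4. We use neither statement.

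Section 2 describes the model and section 3 derives the sampling distribution. Section 4 is devoted to its computation and section 5 to lower bounds on the probabilities. Sections 6 and 7 apply the results to a symmetric star and to adaptive search.

## 2. Notations and Preliminaries

Let $N$ be a finite tree with $n\ge1$ edges, each an interval of positive length. A *point* of $N$ is a vertex or an interior point of an edge. Each vertex $v$ has a weight $w_v\ge0$, and $w_z=0$ at all other points. The *mass* $|A|$ of a set $A\subseteq N$ is its length plus the weights of its vertices. The *branches* at $z$ are the components of $N\setminus\{z\}$. We write $(z,y]$ for the path from $z$ to $y$ without $z$. Throughout we assume:

**(A)** A query at $z$ returns a branch at $z$ or, if $z$ is a vertex, possibly the answer "stop". Answers may be random. They are independent, and their distribution depends only on $z$, measurably.

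The algorithm starts with $u_1=N$. At step $k$ it draws $z_k$ from $u_k$ proportionally to mass and queries it. If the answer is "stop", the output is $\bar x=z_k$. If the answer is a branch $B$, it sets $u_{k+1}=u_k\cap B$. Each $u_k$ is nonempty, connected and open in $N$. If the search never stops, $\bar x$ is the point to which the sets $u_k$ shrink. The law of $\bar x$ is the *sampling distribution*.

We call an instance *regular* if in addition:

**(B)** There is a continuous function $f$ on $N$, strictly monotone on each edge, and the answers are deterministic. They are "stop" at a local minimum of $f$, and a branch into which $f$ decreases at any other point.

A continuous function with finitely many strictly monotone pieces meets the requirement on $f$ once its turning points are declared vertices of weight zero. This does not affect the algorithm, which need not know them. We write $p_x=\Pr[\bar x=x]$. The setting of [13] is a regular instance on a path without weights.

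The following small instance already lies outside the known formulas. We solve it in section 4.

**Example 1.** There are no weights. From a leaf $x$, the function rises along an edge to a vertex $v$. Two arms leave $v$. Each rises along one edge and then falls along another to a leaf. All five edges have length 1, and the three leaves are the local minima.

## 3. Analysis

Let *arrivals* $(y,t)$ form a Poisson process on $N\times(0,\infty)$ with intensity mass $\times$ Lebesgue measure. Attach to each an independent answer for its location $y$. In order of time, the locations are independent and distributed proportionally to mass. We therefore obtain the algorithm by scanning the arrivals and skipping those outside the current set.

**Theorem 1.** *With probability one, the search stops or the diameter of $u_k$ tends to zero. In a regular instance $\bar x$ is a local minimum.*

**Proof.** The current set is connected and contains no location scanned so far. The locations are almost surely dense, which gives the first claim. In a regular instance $f$ decreases into $u_k$ from each boundary point of $u_k$. Its minimum over the closure of $u_k$ is thus a local minimum lying in $u_k$. There are finitely many local minima, so the limit is one of them. □

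**Remark.** Weights can be used to make the search fast on every tree. Take a network with $m$ vertices and total length 1, and decompose it recursively at centroids. Put $w_v=c_v^2$, where $c_v$ is the number of vertices in the component of which $v$ is the centroid. That component has total weight at most $2c_v^2$. Hence the vertex of $u_k$ that comes first in the decomposition is queried with probability at least $1/3$. After at most $3(1+\log_2m)$ expected steps, the search has stopped or is confined to one edge of the network.

Now fix a point $z$. We say that $y'$ is *behind* $y$ if $y\in(z,y']$. A *limb* is a subset of $N\setminus\{z\}$ that contains everything behind each of its points. The branches at $z$ are limbs. An answer at $y$ is *outward* if it is anything other than the branch containing $z$.

An arrival at a point $y$ of a limb $C$ is a *record* of $C$ if there is no earlier arrival in $C\cap(z,y]$. Extending a term of [13], we call a record with an outward answer a *pivot*. Let $\tau_C\le\infty$ be the time of the first pivot of $C$, and put
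$$F_C(t)=\Pr[\tau_C>t],\qquad \psi_C(\sigma)=\int_0^\infty\sigma e^{-\sigma t}F_C(t)\,dt\quad(\sigma>0).$$

Every limb is built from the empty one by finitely many operations of two kinds. The first is disjoint union, which multiplies the functions $F$. The second forms $C=A\cup C'$, where $A$ is a point or an open subinterval of an edge, and $C'$ consists of the points outside $A$ that lie behind it. The next theorem describes its effect.

**Theorem 2.** *Let $C=A\cup C'$ be as above and let $a=|A|$. Then*
$$\psi_C(\sigma)=g_A(\sigma)\,\psi_{C'}(\sigma+a).\tag{1}$$
*If $A$ is a point whose answer is outward with probability $\theta$, then $g_A(\sigma)=1-\theta a/(\sigma+a)$. If $A$ is an interval, and the answer at distance $s$ from its near end is outward with probability $\theta(s)$, then*
$$g_A(\sigma)=\exp\Big(-\int_0^a\frac{\theta(s)\,ds}{\sigma+s}\Big).$$

**Proof.** Place in front of $A$ an auxiliary interval $A_0$ of length $\sigma$, with its own arrivals and no outward answers. Its first arrival time is exponential with rate $\sigma$, and no later arrival in $C$ is a record. So $\psi_C(\sigma)$ is the probability that the enlarged limb has no pivot.

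Let $M$ be the first arrival time in $A_0\cup A$, which is exponential with rate $\sigma+a$. The enlarged limb has no pivot exactly when it has none in $A$ and $\tau_{C'}>M$. The first event depends only on the sequence of locations and answers in $A_0\cup A$, which is independent of the arrival times. The two events are therefore independent, and the second has probability $\psi_{C'}(\sigma+a)$.

It remains to find the probability of the first. A point $A$ carries a record with probability $a/(\sigma+a)$. If $A$ is an interval, identify $A_0\cup A$ with $(0,\sigma+a)$. The first record is uniform there, and each further record is uniform to the left of its predecessor. The record locations thus form a Poisson process of intensity $dy/y$. The pivots among them form a Poisson process of intensity $\theta(s)\,ds/(\sigma+s)$. □

Unions act simply on $F$, while (1) acts simply on its transform. The two can be combined because $\tau_C$ is always a mixture of exponential variables.

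**Theorem 3.**

*(i) For every limb $C$ there is a random variable $X_C\in[0,|C|]$, unique in law, such that*
$$F_C(t)=E\,e^{-tX_C},\qquad\text{equivalently}\qquad \psi_C(\sigma)=E\frac{\sigma}{\sigma+X_C}.$$
*We have $X_\emptyset=0$. The variable of a disjoint union is the independent sum of those of its parts. For $C=A\cup C'$ the law of $X_C$ is determined by (1). In particular, let $a>0$ and $X=X_{C'}$. If the answers in $A$ are always outward, then*
$$X_C=X+a.\tag{2}$$
*If they are never outward, then, given $X$,*
$$X_C=\begin{cases}X+a&\text{with probability }X/(X+a),\\ 0&\text{with probability }a/(X+a).\end{cases}\tag{3}$$

*(ii) Suppose that $w_z=0$ or that the answer at $z$ is always "stop". Let $B_1,\dots,B_d$ be the branches at $z$, let $X_1,\dots,X_d$ be independent copies of their variables, and put $S=w_z+X_1+\dots+X_d$. Then*
$$\Pr[\bar x\in B_j]=E\frac{X_j}{S},\qquad \Pr[\bar x=z]=E\frac{w_z}{S},\tag{4}$$
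*where for $S=0$ the first ratio is read as 0 and the second as 1.*

Thus a branch, however complicated, competes for the output as a single downhill edge of random length $X_j$ would. Formula (4) holds at every interior point of every edge, so it determines the sampling distribution.

**Proof.** (i) Since $F_C$ is right continuous, uniqueness of Laplace transforms gives the equivalence of the two formulas and the uniqueness of the law. We prove existence by induction on the construction of $C$. The empty limb, disjoint unions and the case $a=0$ are immediate.

Let $C=A\cup C'$ with $a>0$. If $\theta\equiv1$, then $g_A(\sigma)=\sigma/(\sigma+a)$. So (1) gives $\psi_C(\sigma)=E[\sigma/(\sigma+a+X)]$, which is (2). If $\theta\equiv0$, then $g_A=1$, and (3) follows from the identity
$$\frac{\sigma+a}{\sigma+a+X}=\frac{a}{X+a}+\frac{X}{X+a}\cdot\frac{\sigma}{\sigma+a+X}.$$
For a point $A$ with arbitrary $\theta$, the function $g_A$ is the mixture of these two cases with coefficients $\theta$ and $1-\theta$. The same mixture of (2) and (3) gives $X_C$.

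For an interval with arbitrary $\theta$, divide $A$ into $q$ equal cells. In each cell replace $\theta$ by the indicator of a subinterval with the same integral. Repeated use of (2) and (3) gives a variable $X^{(q)}\in[0,|C|]$ for the modified limb. As $q\to\infty$, the modified factor converges to $g_A(\sigma)$ for each $\sigma>0$, since $1/(\sigma+s)$ is uniformly continuous on $[0,a]$. By compactness a subsequence of $X^{(q)}$ converges in law. By (1) its limit has the required transform $\psi_C$.

(ii) Let $\tau_0$ be the first arrival time at $z$. Until the earliest of $\tau_0,\tau_{B_1},\dots,\tau_{B_d}$, the current set consists of the points $y$ with no arrival so far in $(z,y]$. Indeed, while this holds the arrivals that are queried are exactly the records. A record that is not a pivot removes just its location and the points behind it.

If the earliest time is finite and equals $\tau_{B_j}$, the search stops at the pivot or continues behind it. Hence $\bar x\in B_j$. If it is finite and equals $\tau_0$, the search stops at $z$. If all the times are infinite, then $z$ lies in every $u_k$, and again $\bar x=z$.

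The times depend on disjoint parts of the Poisson process and are independent. By (i) we may regard them, given the $X_j$, as independent exponentials with rates $w_z,X_1,\dots,X_d$. The probability that a given one comes first is its rate divided by $S$. □

We first check that the known theory is a special case.

**Corollary 3.1** (Kerov [7]). *Let $N=[a,b]$ have no weights, and let the answer at $s$ be "right" with probability $\theta(s)$. For nonreal $\omega$,*
$$E\frac1{\omega-\bar x}=\frac1{\omega-a}\exp\int_a^b\frac{\theta(s)\,ds}{\omega-s}.\tag{5}$$

**Proof.** Fix $z\in(a,b)$, with independent left and right branch variables $X^-$ and $X^+$. Let $\xi$ equal $z+X^+$ or $z-X^-$, with probabilities proportional to $X^+$ and $X^-$. Let $\xi=z$ if both vanish. With $v=\omega-z$,
$$E\frac1{\omega-\xi}=\frac1v\;E\frac{v}{v+X^-}\;E\frac{v}{v-X^+}.$$
By (1) and analytic continuation, the last two factors are
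$$\exp\Big(-\int_a^z\frac{1-\theta(s)}{\omega-s}\,ds\Big)\quad\text{and}\quad\exp\int_z^b\frac{\theta(s)}{\omega-s}\,ds.$$
So the product is the right side of (5), and the law of $\xi$ does not depend on $z$. By (4), $\Pr[\xi>z]=\Pr[\bar x>z]$ for every $z\in(a,b)$. Hence $\xi$ and $\bar x$ have the same law. □

For a regular instance with minima and interior maxima $x_1<y_2<x_2<\dots<y_m<x_m$, the residues of (5) are
$$p_{x_i}=\frac{\prod_{j=2}^m(x_i-y_j)}{\prod_{j\ne i}(x_i-x_j)}.\tag{6}$$
This is what Theorem 3(i) and formulas (10), (11) of [13] yield. Formula (12) there differs from it. For minima $0,\,1+\epsilon,\,2+2\epsilon$ and maxima $1,\,1+2\epsilon$, the resulting algorithm gives the middle minimum probability $1/(1+\epsilon)^2$ instead of $\epsilon^2/(1+\epsilon)^2$.

Zemel's factorization itself survives on every tree.

**Corollary 3.2.** *Let $x$ be a local minimum of a regular instance, with $w_x=0$. Let $r_j$ be the length of the first edge of the branch $B_j$ at $x$. Let $S_j$ be the variable of the limb that remains when this open edge is removed from $B_j$. Then*
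$$p_x=\prod_{j=1}^d\Pr[X_j=0]=\prod_{j=1}^dE\frac{r_j}{r_j+S_j}.\tag{7}$$

**Proof.** Apply (4) and then (3). □

Next we describe how the rest of the tree distorts the distribution on one edge.

**Theorem 4.** *Let $e=(0,\ell)$ be an open edge. Let $\nu$ be the sampling distribution of the search confined to $[0,\ell]$ without weights. Let $X^-$ and $X^+$ be the variables, seen from $e$, of the components of $N\setminus e$ containing $0$ and $\ell$. Then on $e$*
$$\Pr[\bar x\in ds]=E\frac{s}{s+X^-}\;E\frac{\ell-s}{\ell-s+X^+}\;\nu(ds).\tag{8}$$

**Proof.** For $\alpha,\beta\ge0$, consider the unweighted interval $[-\alpha,\ell+\beta]$ with the given answers on $e$ and with answers leading away from $e$ elsewhere. By (2) the added parts have variables $\alpha$ and $\beta$.

Recursion (1) is linear in the law of $X_{C'}$. Hence the two branch variables at any $z\in e$ in $N$ are mixtures of those in these intervals, with $\alpha,\beta$ independent copies of $X^-,X^+$. By (4), the law of $\bar x$ on $e$ is the corresponding mixture.

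By (5), the output in $[-\alpha,\ell+\beta]$ has Cauchy transform
$$\int\frac{R(\omega)}{\omega-s}\,\nu(ds),\qquad R(\omega)=\frac{\omega(\omega-\ell)}{(\omega+\alpha)(\omega-\ell-\beta)}.$$
For $0\le s\le\ell$, the zeros and poles of the integrand interlace. It is therefore the transform of a probability measure on $\{-\alpha,s,\ell+\beta\}$, with mass $R(s)$ at $s$ when $0<s<\ell$. So the law on $e$ is $R(s)\nu(ds)$. Averaging over $\alpha$ and $\beta$ gives (8). □

The factors in (8) depend on $s$. Conditioning on a region therefore differs from searching in it, contrary to [13, Theorem 3(ii)]. In Example 3 of [13] the probabilities are $3/8,1/4,3/8$. The first two are unequal, although a search confined to those two minima treats them equally.

## 4. The Computation of the Sampling Distribution

In this section the instance is regular, so only sums and the rules (2), (3) occur.

Let us return to Example 1. Seen from $x$, the falling edge of an arm has variable 1. The whole arm has variable 0 or 2, each with probability $1/2$. By (7),
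$$p_x=\tfrac14\cdot1+\tfrac12\cdot\tfrac13+\tfrac14\cdot\tfrac15=\tfrac7{15}.$$
For either of the other leaves, $S_1$ is 2 or 4 with equal probabilities. Its probability is $\frac12(\frac13+\frac15)=\frac4{15}$.

In general the number of atoms can grow exponentially. However, the laws are positive measures, so atoms can be discarded without the errors being amplified later.

**Theorem 5.** *Consider a regular instance with $n$ edges. Let $\Lambda$ be $|N|$ divided by the smallest edge length or positive weight, and let $0<\varepsilon\le1/2$. One can compute numbers $\tilde p_x$ with*
$$|\tilde p_x-p_x|\le\varepsilon p_x\quad\text{for all local minima }x,$$
*deterministically, in a total of $O(n\log^5(\Lambda/\varepsilon))$ arithmetic operations and comparisons.*

**Proof.** Scale the smallest length or positive weight to 1. Then $n\le\Lambda=|N|$, and all variables lie in $\{0\}\cup[1,\Lambda]$. Put $K=\lceil\log_2(12n\Lambda/\varepsilon)\rceil$. We measure the distance between two laws by $\sup_{t\ge0}|F(t)-\tilde F(t)|$, where $F$ and $\tilde F$ are their Laplace transforms.

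*(a) Stability.* An independent sum multiplies transforms bounded by 1, so its error is at most the sum of the two errors. Rules (2) and (3) map $F$ to
$$e^{-at}F(t)\qquad\text{and}\qquad e^{-at}F(t)+\int_0^t ae^{-as}F(s)\,ds,$$
respectively. Neither increases the distance.

*(b) Compression.* Suppose a law has $J$ atoms in $\{0\}\cup[1,\Lambda]$. We replace it, in $O(JK)$ operations, by a law on at most $K^2+1$ of these atoms, at distance at most $2^{1-K}$. The method is Carathéodory elimination, as in [8], applied on dyadic blocks, as in [4].

Keep the atom at 0. Insert the others one by one into their blocks $[2^j,2^{j+1})$, merging equal atoms. There are at most $K$ blocks. Whenever a block holds $K+1$ atoms $s_0,\dots,s_K$, form
$$c_i=\prod_{j\ne i}(s_i-s_j)^{-1}.$$
These are the coefficients of a divided difference, so $\sum_ic_iQ(s_i)=0$ for every polynomial $Q$ of degree less than $K$. Subtract from the probabilities the largest positive multiple of $(c_i)$ that leaves them nonnegative. At least one atom disappears, and the moments of orders $0,\dots,K-1$ of the block are unchanged. The $c_i$ can be updated in $O(K)$ operations when an atom enters or leaves, which gives the stated cost.

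On a block $[c,2c)$, the Taylor polynomial of degree $K-1$ of $s\mapsto e^{-ts}$ about $3c/2$ has error at most
$$\frac{(tc/2)^K}{K!}\,e^{-tc}\le2^{-K}.$$
The block thus contributes at most $2^{1-K}$ times its probability to the distance. Summing over the blocks proves the claim.

*(c) The algorithm.* We compute the variables of the $2n$ branches at vertices, compressing after each operation. Let $B$ be the branch at $x$ whose first edge leads to $v$. Its variable is obtained by summing those of the branches at $v$ not containing $x$. One then applies (2) or (3) for $v$, if $w_v>0$, and then for the edge.

Root the tree at a vertex. A sweep from the leaves gives all branches not containing the root. A sweep from the root gives the others. At a vertex of degree $d$, prefix and suffix sums give the full sum and all sums omitting one term in $O(d)$ additions. There are $O(n)$ operations on laws in all. Each produces $O(K^4)$ atoms and costs $O(K^5)$ with its compression.

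Finally, evaluate the first product in (7) if $w_x=0$, and the second formula in (4) if $w_x>0$, using the computed laws.

*(d) The error.* Unfold the computation of the laws used for one minimum $x$. Each edge and each vertex other than $x$ is used at most once, and there are at most $n$ additions. By (a) and (b), the errors of these laws total at most
$$\eta=3n\,2^{1-K}\le\frac{\varepsilon}{2\Lambda}.$$

If $w_x>0$, then $p_x=\int_0^\infty w_xe^{-w_xt}F(t)\,dt$, where $F$ is the transform of $X_1+\dots+X_d$. The absolute error is at most $\eta$. Since $p_x\ge w_x/|N|\ge1/\Lambda$, the relative error is at most $\varepsilon/2$.

If $w_x=0$, each factor $\Pr[X_j=0]$ is the limit of a transform as $t\to\infty$. By (7) it is at least $r_j/|B_j|\ge1/\Lambda$. The relative errors of the factors thus total at most $\varepsilon/2$. So $\tilde p_x/p_x$ lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. □

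On an interval, (6) can be evaluated exactly in nearly linear time by standard fast polynomial arithmetic. The next theorem shows that nothing of the kind is possible on trees, and that exactly linear time is impossible even on an interval.

**Theorem 6.**

*(i) For each odd $n\ge5$ there is an unweighted regular instance with $n$ edges, of integer lengths at most $2^n$, in which the reduced denominator of some $p_x$ has $2^{\Omega(n)}$ digits.*

*(ii) An algorithm using $+,-,\times,\div$ and comparisons which computes the $m$ probabilities (6) exactly, for all real inputs, needs at least $\log_2((m-1)!)$ multiplications and divisions in the worst case.*

**Proof.** (i) Let $n=2k+1$. From a leaf $x$ let $f$ rise along an edge of length 2 to a vertex with $k$ arms. Arm $j$, for $0\le j<k$, rises for a length $2^j$ and then falls for a length $2^j$. Its variable is 0 or $2^{j+1}$ with equal probabilities. Thus $S_1/2$ is uniform on $\{0,\dots,2^k-1\}$, and (7) gives
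$$p_x=2^{-k}\sum_{i=1}^{2^k}\frac1i .$$
Each odd prime between $2^{k-1}$ and $2^k$ divides exactly one of the integers $i$. It therefore divides the reduced denominator. By the prime number theorem, the product of these primes has $\Omega(2^k)$ digits.

(ii) Consider an algorithm with a finite worst case. Some computation path is followed on a Zariski dense set of inputs, so it computes the rational functions (6).

We use Strassen's degree bound [12]. If rational functions are computed with $L$ multiplications and divisions, the Zariski closure of their complex graph has degree at most $2^L$. In particular, a finite intersection of this closure with an affine subspace has at most $2^L$ points.

Fix the $x_i$ and the $p_{x_i}$ at their values in one instance. Over distinct $x_i$ the closure is the graph itself. By (6) we have prescribed the monic polynomial $\prod_j(\omega-y_j)$, of degree $m-1$, at $m$ points. The intersection therefore consists of the $(m-1)!$ permutations of the $y_j$. □

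## 5. Properties

For global optimization one wants to know how small $p_x$ can be. Let the instance be regular and unweighted, and let $x$ be a local minimum. Let $W$ be the union of the edges along which $f$ decreases away from $x$. Put $b_j=|W\cap B_j|$, with $B_j$ and $r_j$ as in Corollary 3.2.

**Theorem 7.** *In this setting:*

*(i) We have*
$$p_x\ge\exp\Big(-\int_W\frac{dy}{\operatorname{dist}(x,y)}\Big).$$
*Equality holds if and only if, in each branch at $x$, the edges of $W$ lie on one path starting at $x$.*

*(ii) We have*
$$p_x\ge\prod_{j=1}^d\frac{r_j}{r_j+b_j}\ge\Big(\frac d{|N|}\Big)^d\prod_{j=1}^dr_j .$$
*Both are equalities for a star whose arms have equal lengths and each rise and then fall.*

**Proof.** Rule (3) preserves the mean and rule (2) adds $a$ to it. Hence $EX_C=|W\cap C|$ for every limb seen from $x$.

(i) For $X,X'\ge0$,
$$\frac{\sigma}{\sigma+X+X'}\ge\frac\sigma{\sigma+X}\cdot\frac\sigma{\sigma+X'},$$
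strictly when $XX'>0$. So $\psi_{C\cup C'}\ge\psi_C\psi_{C'}$ for disjoint limbs, strictly exactly when both meet $W$ in positive length.

The $j$th factor of (7) is the function $\psi$ of a limb, evaluated at $r_j$. Expand it by (1), applying this inequality at each union. An edge of $W$ contributes the exponential of $-\int dy/\operatorname{dist}(x,y)$ over that edge, and any other edge contributes 1. All factors are positive. Equality therefore holds exactly when no vertex other than $x$ has two branches that avoid $x$ and both contain an edge of $W$.

(ii) Since $ES_j=b_j$, the first inequality is Jensen's inequality in (7). The second follows from $\sum_j(r_j+b_j)\le|N|$ and the inequality of the arithmetic and geometric means. For the stated star, $S_j=b_j$ and $r_j+b_j=|N|/d$. □

On an interval the right side of (i) is (6). So the product formula is a lower bound on every tree, and (i) says exactly when it is correct. In Example 1 it gives $4/9$, against the true value $7/15$. If all $r_j\ge\Delta|N|$, then (ii) gives $p_x\ge(d\Delta)^d$. The case $d=2$ is the quadratic bound of [13, Theorem 5].

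## 6. The Symmetric Case

Let $N$ be an unweighted star with $d$ arms of length 1. Suppose that each answer inside an arm is given by a fair coin.

This is the limit of regular instances in which $f$ alternately rises and falls on many equal pieces. Indeed, the factors $g_A$ converge, hence so do the laws of the branch variables. The probabilities (4) then converge too, because the limiting variables are almost surely positive, as we show next.

**Theorem 8.** *In this instance the sampling distribution has no atoms. Its density on each arm, at distance $s$ from the center, is*
$$h_d(s)=\frac1\pi\sqrt{\frac s{1-s}}\;E\frac1{s+Y_1+\dots+Y_{d-1}},$$
*where the $Y_i$ are independent with density $1/(\pi\sqrt{y(1-y)})$ on $(0,1)$.*

**Proof.** A branch whose first interval has length $a$ satisfies $\psi(\sigma)\le\sqrt{\sigma/(\sigma+a)}$, by (1). Letting $\sigma\to0$ shows that its variable is almost surely positive. By (4) there are no atoms.

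A whole arm has $\psi(\sigma)=\sqrt{\sigma/(\sigma+1)}$, so its variable has the law of $Y_1$. By (5), the distribution $\nu$ for one arm has this law as well. Apply (8) with $X^-=Y_1+\dots+Y_{d-1}$ and $X^+=0$. □

For $d=2$ we get $1/(\pi\sqrt{1-s^2})$, the arcsine law of [13, section 6]. For $d=3$, write $Y_i=(1-\cos\phi_i)/2$ with uniform angles. The expectation is then the Green's function of the square lattice, and
$$h_3(s)=\frac{2}{\pi^2(1+s)}\sqrt{\frac s{1-s}}\;\mathbf K\Big(\frac1{1+s}\Big),$$
where $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. Thus $h_3(s)$ is of order $\sqrt s\log(1/s)$ near 0, and $h_d\le h_3$ for $d\ge3$. On an interval the middle is merely undersampled. At a junction of three or more arms the density vanishes.

## 7. Adaptive Search

Zemel [13, section 7] asked whether a later run can be made less likely to return a minimum $x$ that has already been found. A change of lengths achieves this. For $\kappa>1$, sample with density $\rho(y)=\kappa\operatorname{dist}(x,y)^{\kappa-1}$, which replaces each distance from $x$ by its $\kappa$th power. Let $p_x^{(\kappa)}$ be the new probability of $x$. On an interval the result below is a simple consequence of (6).

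**Theorem 9.** *In an unweighted regular instance, $p_x^{(\kappa)}\le p_x$. If $x$ is not the only local minimum, then $p_x^{(\kappa)}\to0$ exponentially as $\kappa\to\infty$. On an interval, $p_x^{(\kappa)}=p_x^{\,\kappa}$.*

**Proof.** The map $(y,t)\mapsto(y,t/\rho(y))$ turns the old arrivals into the new ones. Since $\rho$ increases away from $x$, records remain records and pivots remain pivots. The output is $x$ exactly when there is no pivot, which proves the inequality.

If there is another minimum, then $W$ contains an edge. Suppose it spans the distances from $\alpha$ to $\beta$, where $0<\alpha<\beta$. By the proof of Theorem 2, it carries no pivot in the new process with probability $(\alpha/\beta)^\kappa$. This bounds $p_x^{(\kappa)}$.

The last claim is the case of equality in Theorem 7(i), applied to both sets of lengths. □

Theorem 9 compares probabilities only, and the modified run may need more steps. We also leave open whether the dependence on $\Lambda$ in Theorem 5 can be removed.
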